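# Adversarial PCA from a Tangent to a Disk

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pimentel-Alarcón, Biswas and Solís-Lemus found the outlier of a given magnitude that tilts the PCA subspace the most, and the angle of that tilt. This paper gives a short proof of their theorem. In any dimension and for any outlier, twice the tilt is the angle at which a point of a certain disk is seen from the origin. The tangents to that disk give both the largest tilt and every outlier that achieves it. The proof needs no derivatives, no perturbation theorem and no continuity argument.**

## I. Introduction

Principal Component Analysis (PCA) fits a subspace by least squares, so one badly placed point can move the fit. Suppose that the data lie in a subspace $X$, and that an adversary appends a unit vector $\mathbf y$. How large can the angle $\varphi$ between $X$ and the new estimate be? Pimentel-Alarcón, Biswas and Solís-Lemus [1] answered this question exactly.

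For intuition, take the real axis of the complex plane as $X$. Give the inliers total squared length $\lambda^2>1$, and place the outlier at $e^{i\theta}$. By a classical rule, the best line through the origin has half the argument of the sum of the squared data points. Hence
$$2\varphi=\big|\arg(\lambda^2+e^{2i\theta})\big|.$$
As $\theta$ varies, the sum travels around a circle, and its argument is extreme where a ray from the origin is tangent to that circle.

In this paper we show that the same picture proves the whole theorem. There is no need to show first that the worst outlier lies in a particular plane. We let the outlier be arbitrary and choose the plane afterwards, through the normals of the true and estimated subspaces.

*Organization of the paper*

Section II fixes the model and states the theorem. Section III compares our argument with earlier ones, and Section IV works out a small example. Section V contains the proof.

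## II. Model and Main Results

Let the columns of $\mathbf X$ span an $r$-dimensional subspace $X\subset\mathbb R^d$, $r<d$. Denote the nonzero singular values of $\mathbf X$ by $\lambda_1\ge\dots\ge\lambda_r$. Given an outlier $\mathbf y\notin X$, let $Z$ be the span of the $r$ leading left singular vectors of $\mathbf Z:=[\mathbf X\ \ \mathbf y]$. The error of PCA is the largest principal angle $\varphi\in[0,\pi/2]$ between $X$ and $Z$. That is, $\cos\varphi$ is the smallest singular value of $\mathbf U_X^\top\mathbf U_Z$, where $\mathbf U_X$ and $\mathbf U_Z$ are orthonormal bases.

We normalize as in [1]. After rescaling, $\|\mathbf y\|=1$. Both $X$ and $Z$ lie in the column space of $\mathbf Z$, which has dimension $r+1$, so we **work in $\mathbb R^{r+1}$**. As coordinate axes we take the left singular vectors $\mathbf e_1,\dots,\mathbf e_r$ of $\mathbf X$ and a unit normal $\mathbf e:=\mathbf e_{r+1}$ of $X$. Then
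$$\mathbf X\mathbf X^\top=\operatorname{diag}(\lambda_1^2,\dots,\lambda_r^2,0).$$
Back in $\mathbb R^d$, any unit vector orthogonal to $X$ can play the role of $\mathbf e$.

If $\lambda_r<1$, the outlier $\mathbf y=\mathbf e$ displaces $\mathbf e_r$ from the leading singular vectors and gives $\varphi=\pi/2$. The value $\lambda_r=1$ is degenerate (Remark 2). The following is Theorem 1 of [1], together with a shorter expression for the maximal error and the list of all maximizers.

**Theorem 1.** *Let $\lambda_r>1$, and define*
$$\theta^\star:=\frac12\arccos\Big(-\frac1{\lambda_r^2}\Big),\qquad \varphi^\star:=\frac12\arcsin\frac1{\lambda_r^2}=\theta^\star-\frac\pi4 .$$
*Every unit outlier satisfies $\varphi\le\varphi^\star$. Equality holds if and only if*
$$\mathbf y=\pm\cos\theta^\star\,\mathbf u\pm\sin\theta^\star\,\mathbf e \tag{1}$$
*for some choice of the two signs and some unit vector $\mathbf u$ with $\mathbf X\mathbf X^\top\mathbf u=\lambda_r^2\mathbf u$. In particular, $\mathbf y^\star=\cos\theta^\star\,\mathbf e_r+\sin\theta^\star\,\mathbf e_{r+1}$ maximizes $\varphi$. Moreover,*
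$$\varphi^\star=\arccos\frac{|\sin^2\theta^\star-\sigma_\star^2|}{\sqrt{(\sin^2\theta^\star-\sigma_\star^2)^2+(\sin\theta^\star\cos\theta^\star)^2}}, \tag{2}$$
*where*
$$\sigma_\star^2:=\frac{(\lambda_r^2+1)+\sqrt{(\lambda_r^2+1)^2-4\lambda_r^2\sin^2\theta^\star}}{2}.$$

In words, a worst outlier pulls on a weakest direction of the inliers, and sits $45^\circ$ beyond the subspace that it produces. When the singular value $\lambda_r$ is simple, $\mathbf u=\pm\mathbf e_r$, and (1) lists the four maximizers noted in [1].

**Remark 1.** *Formula (2) is printed in [1] without the absolute value. Since $\sin^2\theta^\star<\sigma_\star^2$, the printed version returns $\pi-\varphi^\star$, the obtuse angle between the same two lines. The principal angle is the acute one.*

**Remark 2.** *At $\lambda_r=1$ we have $\mathbf y^\star=\mathbf e$. The last two singular values of $\mathbf Z$ then tie, so $Z$ is not determined and (2) reads $0/0$. If the adversary breaks the tie, $\pm\mathbf y^\star$ are still the only maximizers, now with $\varphi=\pi/2$. We check this at the end of Section V.*

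## III. Related Work

The original proof for **adversarial PCA** [1] has two stages. The first argues, through informal monotonicity claims, that a worst outlier lies in $\operatorname{span}[\mathbf e_r\ \ \mathbf e_{r+1}]$. The second solves an eigenvalue problem in that plane, differentiates the resulting angle and factors the derivative. Our proof needs neither stage. Li, Lai and Cui [2] study an adversary who may also alter existing data. They use a half-angle formula for a $2\times2$ block, but reach that block through a separate theorem on the form of the optimal attack.

The value $\varphi^\star$ is also known from **subspace perturbation theory**. The inequality $\varphi\le\varphi^\star$ is an instance of the $\sin2\theta$ bound of Davis [3] and Davis and Kahan [4], applied to the perturbation $\mathbf y\mathbf y^\top-\frac12\mathbf I$. Seelmann [5, Theorem 1] states it directly for semidefinite perturbations, and shows sharpness with a rank-one $2\times 2$ example. His proof combines an operator $\sin2\Theta$ estimate with the continuity of spectral projections.

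The shortest earlier proof of this inequality that we know is that of Sánchez Galán and Wieser [6, Corollary 3.5]. They work in the plane of the old and new eigenvectors, as we do, and bound $\sin2\varphi$ using the vanishing of an off-diagonal entry. Such a bound cannot distinguish $\varphi$ from $\pi/2-\varphi$. They therefore introduce a path of perturbations, keep a spectral gap open along it by Weyl's inequality, and follow the eigenvector continuously. To obtain Theorem 1 this way, one must then add an analysis of equality and verify an extremal example.

We use instead that the new eigenvector is a *minimizer*. This gives an exact formula for $\varphi$ itself, so the path, the gap estimate and the continuity argument all disappear. The same formula settles equality in both directions.

The ingredients are classical. Two-dimensional reductions in this subject go back at least to Davis [3]. The rule for **fitting a line by squaring complex numbers** appears, for example, in Minda and Phelps [7], and is the same doubling of angles that underlies Mohr's circle. Our contribution is the proof obtained by combining them.

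## IV. Example

Take $r=1$, $\lambda_1^2=2$ and $\mathbf y=(\cos\theta,\sin\theta)^\top$, so that $\varphi=\frac12|\arg(2+e^{2i\theta})|$. The following values are rounded to one decimal place.

| $\theta$ | $15^\circ$ | $30^\circ$ | $45^\circ$ | $60^\circ$ | $75^\circ$ | $90^\circ$ |
|---|---|---|---|---|---|---|
| $\varphi$ | $4.9^\circ$ | $9.6^\circ$ | $13.3^\circ$ | $15.0^\circ$ | $11.9^\circ$ | $0.0^\circ$ |

The origin, the center $2$ and a point of tangency form a right triangle with hypotenuse $2$ and a leg of length $1$. Its angle at the origin is $30^\circ$. Hence $\varphi^\star=15^\circ$ and $\theta^\star=60^\circ$.

## V. Proof

We first express $\varphi$ exactly for an arbitrary outlier, and then draw the tangents.

**The formula.** In $\mathbb R^{r+1}$, the subspace $Z$ is a hyperplane. Its unit normal $\mathbf n$ is an eigenvector of $\mathbf Z\mathbf Z^\top=\mathbf X\mathbf X^\top+\mathbf y\mathbf y^\top$ for the smallest eigenvalue, so it minimizes $\|\mathbf Z^\top\mathbf n\|$ among unit vectors. The largest principal angle between two hyperplanes is the angle between their normal lines, so $\cos\varphi=|\mathbf e^\top\mathbf n|$.

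Choose any unit vector $\mathbf x\in X$ such that $\mathbf n\in\operatorname{span}[\mathbf x\ \ \mathbf e]$, and put
$$a:=\|\mathbf X^\top\mathbf x\|^2,\qquad w:=\mathbf x^\top\mathbf y+i\,\mathbf e^\top\mathbf y\in\mathbb C .$$
Then $a\ge\lambda_r^2$, with equality exactly when $\mathbf X\mathbf X^\top\mathbf x=\lambda_r^2\mathbf x$. Also $|w|\le1$, with equality exactly when $\mathbf y\in\operatorname{span}[\mathbf x\ \ \mathbf e]$.

Up to sign, the unit vectors of this plane are $\mathbf n_t:=\cos t\;\mathbf e-\sin t\;\mathbf x$, for $t\in(-\pi/2,\pi/2]$. Using $\mathbf X^\top\mathbf e=\mathbf 0$ and the identity $2(\operatorname{Im}\zeta)^2=|\zeta|^2-\operatorname{Re}(\zeta^2)$, we get
$$2\|\mathbf Z^\top\mathbf n_t\|^2=2a\sin^2t+2\big(\operatorname{Im}(we^{-it})\big)^2=a+|w|^2-\operatorname{Re}\big((a+w^2)e^{-2it}\big).$$
Here $a+w^2\neq0$, because $a>1\ge|w|^2$. The right side is therefore smallest exactly when $2t=\arg(a+w^2)\in(-\pi,\pi]$. For this $t$ we must have $\mathbf n=\pm\mathbf n_t$, and so
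$$\boxed{\,2\varphi=\big|\arg(a+w^2)\big|.\,} \tag{3}$$

**The tangents.** The point $a+w^2$ lies in the closed disk with center $a>1$ and radius $1$. The two tangents from the origin to this disk make angles $\pm\alpha$ with the real axis, where $\alpha=\arcsin(1/a)$. Since a tangent is perpendicular to the radius, they touch the disk at $a+e^{\pm i(\pi/2+\alpha)}$. By (3),
$$2\varphi\ \le\ \arcsin\frac1a\ \le\ \arcsin\frac1{\lambda_r^2}\ =\ 2\varphi^\star .$$
Equality holds throughout exactly when $a=\lambda_r^2$ and $a+w^2$ is a point of contact. As $\pi/2+2\varphi^\star=2\theta^\star$, this says
$$\varphi=\varphi^\star\iff a=\lambda_r^2\ \text{ and }\ w=\pm\cos\theta^\star\pm i\sin\theta^\star. \tag{4}$$
Thus $\varphi=\varphi^\star$ implies (1), with $\mathbf u=\mathbf x$.

Conversely, let $\mathbf y$ be as in (1). The symmetric matrix $\mathbf Z\mathbf Z^\top$ preserves the plane $P:=\operatorname{span}[\mathbf u\ \ \mathbf e]$, and hence also $P^\perp\subset X$. Its eigenvalues on $P^\perp$ are at least $\lambda_r^2>1$, while its smallest eigenvalue is at most $\|\mathbf Z^\top\mathbf e\|^2\le1$. So $\mathbf n\in P$, we may choose $\mathbf x=\mathbf u$, and (4) gives $\varphi=\varphi^\star$.

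**The expression (2).** All that is left is to rewrite $\varphi^\star$ in the form used in [1]. Let $s:=\sin2\varphi^\star=1/\lambda_r^2$ and $c:=\cos2\varphi^\star>0$. Then $\sin^2\theta^\star=(1+s)/2$ and $\sin\theta^\star\cos\theta^\star=c/2$. The square root in $\sigma_\star^2$ equals $\sqrt{\lambda_r^4-1}=c/s$, so
$$\sigma_\star^2-\sin^2\theta^\star=\frac{1+c-s^2}{2s}=\frac c2\cdot\frac{1+c}{s}=\sin\theta^\star\cos\theta^\star\cot\varphi^\star .$$
The fraction in (2) is therefore $\cot\varphi^\star/\sqrt{\cot^2\varphi^\star+1}=\cos\varphi^\star$. $\square$

*Proof of Remark 2.* Let $\lambda_r=1$. If $\mathbf y=\pm\mathbf e$, then $\mathbf n=\mathbf e_r$ is an admissible last singular vector, and it gives $\varphi=\pi/2$. For any other unit outlier, $\operatorname{Re}(a+w^2)\ge1-(\mathbf e^\top\mathbf y)^2>0$. In particular $a+w^2\ne0$, so (3) still holds and gives $\varphi<\pi/4$. $\square$

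## References

[1] D. Pimentel-Alarcón, A. Biswas and C. Solís-Lemus, *Adversarial principal component analysis*, IEEE International Symposium on Information Theory, 2017.

[2] F. Li, L. Lai and S. Cui, *On the adversarial robustness of subspace learning*, arXiv:1908.06210, 2019.

[3] C. Davis, *The rotation of eigenvectors by a perturbation*, Journal of Mathematical Analysis and Applications, 1963.

[4] C. Davis and W. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM Journal on Numerical Analysis, 1970.

[5] A. Seelmann, *Semidefinite perturbations in the subspace perturbation problem*, arXiv:1708.02463, 2017.

[6] R. Sánchez Galán and R. Wieser, *Exact admissibility radii for the lattice topological charge of quantum spin textures*, arXiv:2609.14172, 2026.

[7] D. Minda and S. Phelps, *Triangles, ellipses, and cubic polynomials*, American Mathematical Monthly, 2008.
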